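# The Cost of Discovering Proof Protocols with Prover-Verifier Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Prover-verifier games are meant to discover proof protocols: a weak verifier is trained against a strong prover in the hope that a complete and sound way of checking answers will emerge. We determine what such discovery costs, for every finite class of deterministic verifiers. We work in a black-box model that charges for looks at the instances and for bits sent by an approximately reward-maximizing prover, and leaves computation free. The cost is governed by the size $s$ of the largest identity submatrix of the class's acceptance matrix. For messages of length at least $3\log_2 s+O(1)$, the worst-case cost is $\tilde\Theta(s)$ with one-message games and $\tilde\Theta(\sqrt s)$ with fully interactive games. It falls to $\tilde O(1)$ if a second prover may reply to the first. The hidden factors are polynomial in the description lengths and the inverse accuracy. The lower bounds hold for every bounded reward and every update rule, on problems that have a perfect protocol. For a single threshold neuron with $d$ inputs, $s=2^d$. In this model, therefore, no redesign of the single-prover game makes discovery efficient in general.

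## 1 Introduction

A learned system is easier to trust when its answers come with evidence that a much weaker system can check. For most tasks, nobody knows what that evidence should be. Can training find out?

Anil, Zhang, Wu and Grosse [4] proposed the Prover-Verifier Game (PVG) for this purpose. A verifier learns to predict labels while a prover tries to make it accept. They set their single-prover approach apart from debate [16] by its goal of discovering proof protocols. They showed that if a complete and sound protocol exists, then the verifier-leading equilibria are exactly such protocols. They also identified an obstacle, the *coordination problem*: neither player can adopt a protocol alone. They proved that gradient descent overcomes it on a task with a one-bit input. This leaves open whether some choice of losses, schedule or interaction pattern overcomes it in general.

We answer this question for black-box access to the instances. We give the prover unlimited computation and assume that it nearly maximizes whatever bounded reward it is offered. The trainer may design a new game in every episode. Even so, there are problems with a perfect protocol on which one-message training is no faster than trying the candidate verifiers one at a time. Unlimited interaction gives at most a quadratic saving. Below these budgets, the learned protocol is barely better than a coin flip. The prover that causes this failure is the ordinary entropy-regularized best response.

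Are these the only limits? We prove matching upper bounds for every finite verifier class, including when no verifier in the class is perfect. A single combinatorial parameter therefore determines the cost of discovery. The interactive upper bound is the most involved result. It selects the best verifier after seeing only about the square root of the evidence that one-message training needs.

## 2 Background

### 2.1 Protocols with Limited Views

Let $\mathcal M=\{0,1\}^\ell$ be the set of *messages* and $\mathcal Z=\{0,1\}^d$ the set of *views*. An *instance* is a function $x:\mathcal M\to\mathcal Z$, and evaluating it at one point is a *look*. In the FindThePlus task of [4], $m$ is a coordinate and $x(m)$ is the image patch there. More generally, $x(m)$ can be the output of a tool or a frozen feature extractor on a proposed proof $m$. A *problem* is a distribution $D$ over pairs $(x,y)$ with $y\in\{0,1\}$.

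**Definition 1 (Protocols and their error).** A *protocol* $V$ is a randomized procedure that looks at an instance, converses with a prover, and accepts or rejects. Let $\mathrm{val}(V,x)$ be its acceptance probability on $x$, maximized over all provers. Its error is
$$\mathrm{err}_D(V)=\mathbb E_{(x,y)\sim D}\,|\mathrm{val}(V,x)-y|.$$

Zero error means completeness together with soundness against unbounded provers.

We fix a finite class $\mathcal V$ of *base verifiers* $v:\mathcal Z\to\{0,1\}$. Each is a protocol that receives $m$ and outputs $v(x(m))$, so $\mathrm{val}(v,x)=\max_m v(x(m))$.

### 2.2 Games and Approximate Best Responses

A *game* with budget $(L,q)$ is a finite procedure with fresh private coins. It makes at most $q$ looks at the training instances, sends any messages to the prover, and receives at most $L$ bits in return. It then pays the prover a reward in $[0,1]$. The prover knows the rules and the entire training set.

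**Definition 2 (Provers).** A prover is *$\delta$-optimal* if, in every game it plays, its expected reward is within $\delta$ of the maximum. The *softmax prover* at temperature $\tau$ maximizes its expected reward plus $\tau$ times the expected sum of the entropies, in nats, of its bit choices.

The entropy sum is at most $L$, so the softmax prover is $\delta$-optimal when $\tau\le\delta/L$. If it sends a single string $u\in\{0,1\}^L$ with expected reward $r(u)$, then it picks $u$ with probability proportional to $e^{r(u)/\tau}$.

## 3 Protocol Discovery

### 3.1 Desiderata and Training Cost

**Trainers:** A *trainer* knows $\mathcal V$ and receives the labels of as many independent examples from $D$ as it wishes. It runs a bounded number of episodes. In each one it announces a game, chosen from everything it has seen so far, and observes the full record of play. At the end it outputs a protocol, which need not belong to $\mathcal V$.

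**Desideratum:** For every problem $D$ and every $\delta$-optimal prover, the output $V$ should satisfy, with probability at least $0.9$,
$$\mathrm{err}_D(V)\le\min_{v\in\mathcal V}\mathrm{err}_D(v)+\varepsilon. \tag{1}$$

**Cost:** The *cost* of a trainer is the worst-case sum of $L+q$ over its episodes, plus the number of looks its output protocol makes. Labels, computation and messages to the prover are free. This strengthens our lower bounds, and it means that our upper bounds are not bounds on running time. The notation $\tilde O$ hides factors polynomial in $\ell$, $d$, $\log|\mathcal V|$ and $1/\varepsilon$.

**Definition 3 (Coordination number).** The coordination number $s=s(\mathcal V)$ is the largest $s$ for which there are $v_1,\dots,v_s\in\mathcal V$ and $z_1,\dots,z_s\in\mathcal Z$ with $v_i(z_j)=1$ if and only if $i=j$. We assume $s\ge2$.

It counts verifiers that each accept a proof which all the others reject. Monotone disjunctions of $d$ features have $s=d$. The tests "is the patch equal to $z$?" have $s=2^d$. So does every class that contains them, such as conjunctions, threshold neurons and larger networks.

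### 3.2 Different Training Formulations

**One message:** In each game the prover sends one $L$-bit string, after which the verifier tosses its coins and makes its looks. This is the format of [4].

**Interactive:** The games are unrestricted. Since rewards may depend on labels, this includes helpful and sneaky provers that each respond to the verifier.

**Rebuttal:** There are two provers with opposite rewards, and the second sees the message of the first.

| Formulation | Cost of discovery | One neuron with $d$ inputs | Results |
|---|---|---|---|
| One message | $\tilde\Theta(s)$ | $\tilde\Theta(2^{d})$ | Theorems 1 and 3 |
| Interactive | $\tilde\Theta(\sqrt s)$ | $\tilde\Theta(2^{d/2})$ | Theorems 2 and 4 |
| Rebuttal | $\tilde O(1)$ | $\tilde O(1)$ | Proposition 2 |

**Table 1:** The optimal cost of meeting (1), for every finite class $\mathcal V$. Here $\delta\le1/4$ is fixed, $\varepsilon\le1/4$, and $2^\ell\ge15s^3/\delta$. The upper bounds need no condition on $\ell$.

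### 3.3 Limits of Single-Prover Training

The hard problems are versions of FindThePlus in which the plus is unknown. Put $K=s-1$. In problem $D_k$, a positive instance contains each of the patterns $z_1,\dots,z_K$ once, at random places. A negative instance contains all of them except $z_k$. The verifier $v_k$ has zero error on $D_k$.

The *average error* of a trainer is the expectation of $\mathrm{err}_{D_k}(V)$, where $k\in\{1,\dots,K\}$ is uniform and $V$ is its output when trained on $D_k$. The next two theorems are proved in Appendix A.

**Theorem 1.** *Let $\delta\in(0,1]$ and $2^\ell\ge15K^3/\delta$. Any one-message trainer of cost $C\ge1$, run with the softmax prover at temperature $\delta/C$, has average error at least*
$$\frac12-\frac{C+2}{K}.$$

A prover can show that a pattern is present, but it cannot show that a pattern is absent. The trainer is left to eliminate the decoys, and $C$ bits can locate only about $C$ of them.

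**Theorem 2.** *Let $\delta\in(0,1]$ and $2^\ell\ge2K$. Consider any interactive trainer that receives at most $L\ge1$ bits per episode and makes at most $Q$ looks in total, counting those of its output protocol. Run with the softmax prover at temperature $\delta/L$, it has average error at least*
$$\frac12-14\sqrt{\frac{LQ}{\delta K}}.$$
*In particular, any constant advantage over guessing costs $\Omega(\sqrt{\delta s})$.*

The prover can see which pattern is missing, and a named pattern is cheap to test. One might therefore pay the prover for naming a pattern that passes the test. But the test needs a prover who gains by finding a counterexample, and a prover paid for passing has no such motive. The proof rules out all other incentives at once. It shows that a regularized best response barely changes when we alter cells that are unlikely to be looked at both before and after the change.

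**Far-sighted provers:** A prover may anticipate the training algorithm and optimize a payoff in $[0,1]$ for the whole run, as in the prover-leading games of [4]. The whole run is then a single episode, so Theorem 2 applies to its softmax response.

**Learning provers:** Suppose the prover runs multiplicative weights on each instance, with step size at most $1$, against a sequence of one-message verifiers with equal budgets. Its policy is a softmax response to a rescaled mixture of the earlier verifiers. A trainer can announce that mixture and run the current verifier alongside it, at most doubling the cost. So Theorem 1, with $\delta=1$, applies here too.

A version of the difficulty remains when the instances are given by their source code.

**Proposition 1.** *Suppose a randomized polynomial-time algorithm with an NP oracle has the following property. Given circuits for one positive and one negative instance on which some equality test has zero error, it outputs, with probability at least $2/3$, a circuit $v:\mathcal Z\to\{0,1\}$ with zero error. Then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

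An NP oracle suffices to find a proof for, or an attack on, any given circuit $v$. Proposition 1, proved in Appendix C, says that finding $v$ takes more unless the hierarchy collapses.

### 3.4 Finding Protocols at the Optimal Cost

Both lower bounds are attained for every class, without assuming that a perfect verifier exists. The proofs are in Appendix B.

**Theorem 3.** *For every finite $\mathcal V$, some one-message trainer of cost $\tilde O(s)$ outputs a member of $\mathcal V$ satisfying (1) with probability at least $0.9$, for every problem and every $\frac12$-optimal prover.*

The trainer asks for proofs for $O(s)$ randomly chosen verifiers. In expectation, the replies determine the behavior of half of the remaining verifiers.

**Theorem 4.** *For every finite $\mathcal V$, some interactive trainer of cost $\tilde O(\sqrt s)$ has the same guarantee. Each of its games pays $1$ for acceptance and $0$ otherwise.*

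The trainer can no longer afford to receive the table of replies, so it keeps only a checksum. An interactive proof shows that the checksum belongs to a table with $O(\sqrt s)$ wrong entries. That is not enough, because one wrong entry can hide the only sound verifier. Later episodes therefore pay the prover to expose wrong entries. Each round of corrections halves the bound on their number, until the checksum is exact.

For contrast, the usual idea behind debate [16] gives the following easy bound, proved in Appendix C.

**Proposition 2.** *With rebuttal, (1) can be met with probability at least $0.9$ at cost $\tilde O(1)$, provided each prover's strategy is within $\frac14$ of a best response to the other's.*

The second prover is needed only during training. The resulting protocol uses one prover and one message.

## 4 Related Work

**Prover-verifier games:** Hammond and Adam-Day [14] extend [4] to many rounds and identify valid proof systems with approximate Stackelberg equilibria. Kirchner et al. [19] and Wäldchen et al. [27] train verifiers against both helpful and misleading provers. The theory in these works concerns what equilibria or trained systems guarantee. We study the cost of reaching a good verifier by any method. Other works learn a prover for a fixed verifier [3], learn verifiers of reasoning traces [6], or learn from a fixed debate judge [20]. Juba and Sudan [18] study verification between parties with no common language.

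**Rational proofs and query lower bounds:** Azar and Micali [5] showed that exact reward maximizers can be made to reveal the answers to counting problems. Chen, McCauley and Singh [8] study noticeable reward gaps, which correspond to our $\delta$. Fortnow and Sipser [12] showed that interactive proofs cannot certify absence in a black box.

Our hard distribution is a variant of the one with which Aaronson [2] separates $\Pi_2^p$ from $\mathrm{BPP}^{\mathrm{NP}}$ relative to a random oracle. His is the closest earlier lower bound. It handles adaptive NP queries, while ours handles arbitrary randomized and interactive reward schemes and gives tight exponents. Comparing related inputs from both sides follows the adversary method [1]. Lemma 3 is a variant of the subadditivity of Hellinger distance [17].

**Learning theory:** The coordination number is the star number of Hanneke and Yang [15], centered at the all-rejecting function. The sampling argument for Theorem 3 is in the style of Clarkson [10]. Learning against a persuasive prover is related to strategic classification with unknown manipulations [28].

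**Proofs of proximity:** Theorem 4 builds on interactive proofs of proximity [23, 22] and their use for batch verification of unique witnesses [21]. It uses the folding step of Bootle et al. [7], witness isolation [26], the counting check of Feigenbaum and Fortnow [11], and the GKR protocol [13]. Chen, Kalai and Xi [9] use checksums level by level to verify oracle computations that tolerate a few wrong answers. Selecting a verifier does not tolerate wrong answers, and an answer of "no proof exists" cannot be checked. The new steps in Theorem 4 are a proximity test that works with such answers and the correction episodes that make the checksum exact.

## 5 Discussion

In our model, a protocol can be cheap to run and cheap to test, yet exponentially expensive to discover with one prover. Changing the losses or the optimizer cannot remove this gap. Interaction halves the exponent, and rebuttal removes it.

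The lower bounds are worst-case over problems, and they concern what incentives can force. They do not apply to a pretrained prover that volunteers the right kind of proof. Theorem 2 is a black-box result: with source code, many rounds and an unbounded prover, $\mathrm{IP}=\mathrm{PSPACE}$ [24] offers a way around it. The trainers in Theorems 3 and 4 are not gradient methods, and their computation may be exponential. It remains open for which classes their costs can be matched in running time.

## Appendix A: Proofs of the Lower Bounds

### A.1 The hard problems

Take $v_j,z_j$ from Definition 3 and call $z_s$ the *blank*. A *full instance* $x$ places $z_1,\dots,z_K$ at a uniformly random tuple of distinct messages and is blank elsewhere. Let $x^{-k}$ be $x$ with $z_k$ replaced by the blank. The problem $D_k$ outputs $(x,1)$ or $(x^{-k},0)$ with equal probability.

Draw $k$, uniform labels and full instances independently. Let $\omega$ be the training set of these labels and full instances. Let $\omega'$ be obtained by erasing $z_k$ from every instance with label $0$. Given $k$, the set $\omega'$ is a sample from $D_k$. Let $E$ be the set of cells $(i,m)$ on which $\omega$ and $\omega'$ differ.

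The index $k$ is independent of $\omega$. Given $\omega'$ and $k$, each erased cell is uniform among the blank cells of its instance. So for every cell $c$,
$$\Pr[c\in E\mid\omega]\le\frac1K,\qquad \Pr[c\in E\mid\omega']\le\frac1{2^\ell-K+1}. \tag{2}$$

By averaging, we may fix the randomness that the trainer uses outside its games. Let $P$ and $P'$ be the laws of the complete training record on $\omega$ and on $\omega'$. Each depends only on its own training set.

**Lemma 1.** *If the output protocol makes at most $Q$ looks, the average error is at least $\frac12-\frac Q{2K}-\mathbb E\,\mathrm{TV}(P,P')$.*

*Proof.* Fix a protocol $V$, a full instance $x$, and an optimal prover strategy for $x$. On $x^{-k}$ this strategy produces the same interaction unless $V$ looks at the cell of $z_k$. For uniform $k$, that has probability at most $Q/K$. Therefore
$$\mathbb E_k\,\mathrm{err}_{D_k}(V)=\tfrac12-\tfrac12\,\mathbb E_{k,x}\big[\mathrm{val}(V,x)-\mathrm{val}(V,x^{-k})\big]\ge\tfrac12-\tfrac Q{2K}.$$
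This applies to the output of training on $\omega$, which is independent of $k$. Errors lie in $[0,1]$, so training on $\omega'$ instead changes the expectation by at most $\mathbb E\,\mathrm{TV}(P,P')$. ∎

### A.2 Proof of Theorem 1

We may assume $C\le K$. Put $\lambda=\lceil1/\tau\rceil=\lceil C/\delta\rceil$. In an *extended run*, each episode's verification is repeated $\lambda$ more times on the same prover string with fresh coins. The results of these repetitions are hidden from the trainer. An extended run makes at most $Q'=(1+\lambda)C\le3K^2/\delta$ looks, so $2^\ell\ge5Q'K$.

We first show that, for fixed $\omega$ and $\omega'$,
$$\mathrm{TV}(P,P')\le\Pr[\text{extended run on }\omega\text{ looks at }E]+\Pr[\text{extended run on }\omega'\text{ looks at }E]. \tag{3}$$

Consider a game and a prover string $u$. Let $a(u)$ be the probability that verifying $u$ looks at $E$. It is the same on both training sets, because the executions agree until the first such look. The two expected rewards differ by at most $a(u)$. Hence the weights $w=e^{r_\omega(u)/\tau}$ and $w'=e^{r_{\omega'}(u)/\tau}$ satisfy
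$$\frac{\min(w,w')}{\max(w,w')}\ge e^{-\lambda a(u)}\ge(1-a(u))^\lambda .$$

When the prover on $\omega$ sends $u$, raise an *alarm* with probability $1-\min(w,w')/w$. On $\omega'$, use $1-\min(w,w')/w'$. Conditioned on no alarm, $u$ has law proportional to $\min(w,w')$ on both sides. We can thus couple the two runs so that they agree until an alarm is raised or a verification looks at $E$.

Given the record of a run, its alarms are independent. Each is at most as likely as the event that one of the $\lambda$ repetitions in its episode looks at $E$, and these events are also independent. This proves (3).

By (2), the second term of (3) has expectation at most $Q'/(2^\ell-K+1)\le1/K$.

For the first term, fix the labels and all verification coins. Replace the prover by a fixed $C$-bit string, read in order. The extended run is now a decision tree with at most $Q'$ looks. Given the earlier looks, a new cell of $\omega$ is non-blank with probability at most $K/(2^\ell-Q')\le1/(4Q')$. The tree therefore finds $j$ or more non-blank cells with probability at most $\binom{Q'}j(4Q')^{-j}\le4^{-j}$.

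Take a union bound over the $2^C$ strings. With the real prover, the expected number of non-blank cells found is at most
$$\sum_{j\ge1}\min(1,2^{C}4^{-j})\le C/2+1 .$$
This run is independent of $k$, so it sees $z_k$ with probability at most $(C/2+1)/K$. Thus $\mathbb E\,\mathrm{TV}(P,P')\le(C/2+2)/K$. Lemma 1 with $Q=C$ completes the proof. ∎

### A.3 Proof of Theorem 2

Write $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. We use the standard inequalities $H^2\le\mathrm{KL}$, $H^2\le2\,\mathrm{TV}$ and $\mathrm{TV}\le H$.

Fix $\omega$, $\omega'$ and one game. A strategy $\pi$ maps each transcript seen by the prover to a distribution on its next bit. Let $P^\pi_\omega$ be the law of the episode's record. Let $a(\pi)$ be the probability of a look at $E$, which is again the same on both training sets. Let $\sigma$ and $\sigma'$ be the softmax strategies for $\omega$ and $\omega'$, taken to be uniform at unreachable transcripts.

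**Lemma 2.** $H^2(P^\sigma_\omega,P^{\sigma'}_{\omega'})\le\frac8\tau\big(a(\sigma)+a(\sigma')\big)$.

*Proof.* Let $J_\omega(\pi)$ be the regularized objective of Definition 2. Given a transcript $t$, the law of the verifier's coins does not depend on the prover's strategy, so backward induction applies. Define $U(t)=\tau\ln\sum_b e^{W(t,b)/\tau}$. Here $W(t,b)$ is the expectation, after sending bit $b$, of $U$ at the prover's next move, or of the reward if the game ends first. Then $\sigma(b\mid t)=e^{(W(t,b)-U(t))/\tau}$, and for every $\pi$,
$$\sum_b\pi(b\mid t)\big(W(t,b)-\tau\ln\pi(b\mid t)\big)=U(t)-\tau\,\mathrm{KL}\big(\pi(\cdot\mid t)\,\|\,\sigma(\cdot\mid t)\big).$$
Summing along the play and using the chain rule for KL gives
$$J_\omega(\sigma)-J_\omega(\pi)=\tau\,\mathrm{KL}(P^\pi_\omega\,\|\,P^\sigma_\omega).$$

The regularized payoff lies in $[0,1+\tau L]\subseteq[0,2]$. With a fixed strategy, the episodes on $\omega$ and $\omega'$ agree unless $E$ is looked at. So $|J_\omega(\pi)-J_{\omega'}(\pi)|\le2a(\pi)$. Since $\sigma'$ maximizes $J_{\omega'}$,
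$$\tau\,\mathrm{KL}(P^{\sigma'}_\omega\,\|\,P^\sigma_\omega)=J_\omega(\sigma)-J_\omega(\sigma')\le2a(\sigma)+2a(\sigma').$$
Also $H^2(P^{\sigma'}_\omega,P^{\sigma'}_{\omega'})\le2a(\sigma')$. The triangle inequality for $H$ bounds the left side of the lemma by $\frac4\tau(a(\sigma)+a(\sigma'))+4a(\sigma')$. Finally, $\tau\le1$. ∎

To sum over episodes, we must average $a(\sigma)$ under $P$ and $a(\sigma')$ under $P'$. The next lemma allows this. For a history $g$ of completed episodes, let $H_g^2$ be the squared Hellinger distance between the two conditional laws of the next episode.

**Lemma 3.** $H^2(P,P')\le10\sum_g\min\big(P(g),P'(g)\big)\,H_g^2$.

*Proof.* Put $f(g)=(\sqrt{P(g)}-\sqrt{P'(g)})^2$. Expanding the squares shows that the sum of $f$ over the children of $g$ equals $f(g)+\sqrt{P(g)P'(g)}\,H_g^2$.

Prune the tree of histories at each first node where one of $P(g),P'(g)$ exceeds four times the other. At internal nodes of the pruned tree, $\sqrt{PP'}\le2\min(P,P')$. By telescoping, the sum of $f$ over its leaves is at most $2\sum_g\min(P(g),P'(g))H_g^2$.

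Suppose the tree was pruned at $g$. The complete records below $g$ contribute at most $P(g)+P'(g)$ to $H^2(P,P')$. This is at most $5f(g)$, because $1+\rho\le5(\sqrt\rho-1)^2$ for $\rho\ge4$. Every other leaf is a complete record and contributes $f(g)$. ∎

Lemmas 2 and 3 give
$$H^2(P,P')\le\frac{80}\tau\Big(\mathbb E_P[\text{number of looks at }E]+\mathbb E_{P'}[\text{number of looks at }E]\Big).$$
Average over the training sets. By (2) and $2^\ell\ge2K$, each of the two terms has mean at most $Q/K$. So $\mathbb E\,\mathrm{TV}(P,P')\le\sqrt{160LQ/(\delta K)}$.

We may assume $LQ\le\delta K$, in which case $Q/(2K)\le\frac12\sqrt{LQ/(\delta K)}$. Lemma 1 completes the proof, since $\sqrt{160}+\frac12<14$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Tables of answers, and the proof of Theorem 3

Take $n=\lceil2\varepsilon^{-2}\ln(200|\mathcal V|)\rceil$ examples. By Hoeffding's inequality, with probability at least $0.99$ every minimizer of the empirical error satisfies (1). It remains to find such a minimizer.

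All games below pay $1$ for acceptance and $0$ otherwise. Let $\eta$ be a small failure probability. To *request* a game is to repeat it until it accepts, at most $\lceil\log_2(1/\eta)\rceil$ times. If some strategy is always accepted, then a request to a $\frac12$-optimal prover fails with probability at most $\eta$.

**Making answers unique:** Give each message an independent *level*, with $\Pr[\text{level}\ge j]=2^{-j}$ for $j\ge0$. For some $\kappa=O(\log(n\ell|\mathcal V|))$, the following hold with probability at least $0.99$:

- All levels are at most $\ell+\kappa$.
- For every $i$ and $v$, among the messages $m$ with $v(x_i(m))=1$, at most $\kappa$ attain the highest level.

The first property fails with probability at most $2^{-\kappa}$. For fixed $i,v,j$, the probability that more than $\kappa$ accepted messages reach level $j$ and none reaches $j+1$ is at most $2^{-\kappa}$. A union bound proves the claim. Fix such levels.

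A *question* is a pair $(i,v)$. An *answer* to it is a list of $j\le\kappa$ pairs $(m,x_i(m))$, strictly increasing in $m$, such that $v$ accepts every listed view and all listed messages have the same level $h$. Its *score* is $h\kappa+j$, or $0$ for the empty list. Scores are at most $\Lambda=(\ell+\kappa+1)\kappa$.

We encode an answer, together with its question, as a unique string of $b=\tilde O(1)$ bits. Checking whether a string answers a given question takes at most $\kappa$ looks. Each question has a **unique best answer**, which is empty exactly when $\mathrm{val}(v,x_i)=0$. The trainer can learn it at cost $\tilde O(1)$: for each $c\le\Lambda$, it requests the one-message game that accepts answers of score at least $c$.

**Stages:** Let $N$ be the least power of $4$ with $N\ge\max(4s,2^{10})$. Given some best answers about $x_i$, call $v$ *resolved* on $x_i$ in either of two cases:

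- $v$ accepts a view listed in one of the answers. Then $\mathrm{val}(v,x_i)=1$.
- Every view accepted by $v$ is accepted by some verifier whose best answer was empty. Then $\mathrm{val}(v,x_i)=0$.

For each $i$ in turn, run $\lceil\log_2(100n|\mathcal V|)\rceil$ stages. Each stage has $N$ positions, and each position has its own uniformly random ordering of $\mathcal V$, drawn in advance. The question at that position is $(i,v)$, where $v$ is the first verifier in its ordering that the earlier stages left unresolved on $x_i$. If there is none, use a fixed default. Let $T_t$ be the table of the $N$ best answers in stage $t$. There are $R=\tilde O(1)$ stages in total.

**Lemma 4.** *With probability at least $0.99$, the tables $T_1,\dots,T_R$ resolve every verifier on every example.*

*Proof.* Consider a stage with a nonempty unresolved set. Draw $v_0,\dots,v_N$ independently and uniformly from that set. Call an index $j$ *lonely* if the best answers for the other indices do not resolve $v_j$.

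For each lonely $j$ with a nonempty best answer, choose a view $z_j$ listed in it. Then $v_j$ accepts $z_j$, and the verifier of every other lonely index rejects it. By Definition 3, there are at most $s$ such indices.

For each lonely $j$ with an empty best answer, some view is accepted by $v_j$ and by the verifier of no other index with an empty best answer. So there are at most $s$ of these as well.

By symmetry, index $0$ is lonely with probability at most $2s/(N+1)\le\frac12$. Each stage therefore at least halves the expected number of unresolved verifiers. Markov's inequality and a union bound over $i$ finish the proof. ∎

*Proof of Theorem 3.* Learn all $RN$ best answers, stage by stage, and output an empirical minimizer. The cost is $\tilde O(s)$. Taking $\eta=1/(100RN(\Lambda+1))$ makes the total failure probability at most $0.04$. ∎

### B.2 Setup for Theorem 4

We use the same tables. They are determined by the data, the levels and the orderings, so the prover has no influence on them.

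Call a Boolean circuit *shallow* if it has fan-in two and depth at most a fixed bound $\tilde O(1)$, chosen large enough for the uses below. Each question of stage $t$ is a shallow function of $T_1,\dots,T_{t-1}$. Indeed, any function of one entry has depth $O(b)$, and the remaining operations are ANDs and ORs over entries, views and verifiers. Counting errors over the $n$ examples shows in the same way that the first empirical minimizer is a shallow function of all the tables.

We use one published result.

**The GKR protocol** ([13], bare-bones version; see also [25, §4.6]). *Let $\Phi$ be a Boolean circuit with fan-in two, depth $D$ and $I$ inputs, and let $\mathbb F$ be a finite field. There is an interactive protocol in which the prover sends $\mathrm{poly}(D,\log I)$ field elements and the verifier never reads the input $u$. The verifier either rejects or outputs a linear equation over $\mathbb F$ in the bits of $u$. If $\Phi(u)=1$, some prover always produces a true equation. If $\Phi(u)=0$, every prover produces a true equation with probability at most $\mathrm{poly}(D,\log I)/|\mathbb F|$.*

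The equation is a claimed value of the multilinear extension of $u$. No uniformity of $\Phi$ is needed, since the verifier's computation is free. Take $\mathbb F$ of characteristic two with $|\mathbb F|\ge16N^9/\eta$, and large enough that the GKR error for shallow circuits is at most $\eta$. We will have $\log(1/\eta)=\tilde O(1)$ and $\log|\mathbb F|=\tilde O(1)$. A linear equation in the bits of the tables is a conjunction of parities, and so it is shallow.

We establish the following by induction on $t$.

> **Invariant.** After stage $t$, the trainer holds an interactive proof $\Pi_t$ for statements $\Phi(T_1,\dots,T_t)=1$ with $\Phi$ shallow. It has perfect completeness, soundness error at most $2t\eta$, and cost $t\cdot\tilde O(\sqrt N)$.

For $t=0$ the verifier evaluates the statement itself. Now fix $t$ and write $T=T_t$.

**Unknown questions:** The trainer does not know the questions of stage $t$, but every answer the prover sends names its question. Each game involving such answers ends with one call to $\Pi_{t-1}$, which checks that all the named questions were the right ones. We may therefore analyze these games as if the verifier knew the questions, at an added soundness error of $2(t-1)\eta$.

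Put $\Delta=\sqrt N$, and let $S$ be the total score of $T$.

### B.3 The sum test

Suppose the positions are partitioned into blocks of equal size. Let $c_\beta$ be the total score of $T$ on block $\beta$. Let $a_\beta\ge0$ be integer claims with total $a\le\Lambda N$. Their *excess* is $\sum_\beta(a_\beta-c_\beta)_+$.

**Lemma 5.** *There is a test of cost $\tilde O(\sqrt N)$ that some prover always passes if the excess is $0$. If the excess is at least $\Delta/8$, every prover passes with probability at most $\eta$.*

*Proof.* Accept if $a=0$. Otherwise pick block $\beta$ with probability $a_\beta/a$. Split it into two halves, have the prover split its claim into two nonnegative integers, and pick a half in proportion to its claim. Continue down to a single position. There the prover must give an answer whose score is at least the claim.

Zero excess lets the prover pass with certainty. In general, a set with claim $a'>0$ and true total $c'$ is passed with probability at most $\min(a',c')/a'$. This is clear for one position. It extends by induction, since $\min(a_1,c_1)+\min(a_2,c_2)\le\min(a_1+a_2,c_1+c_2)$.

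A trial thus fails with probability at least the excess divided by $\Lambda N$. Run $\lceil8\Lambda\sqrt N\ln(1/\eta)\rceil$ trials in sequence. ∎

The trainer requests this test with a single block and does a binary search on the claim. It finds $a$ such that the request for $a$ succeeds, and either the request for $a+1$ fails or $a=\Lambda N$. Barring a failure event, $S\le a<S+\Delta/8$. So $S_0=a-\Delta/8$ satisfies
$$S-\Delta/8\le S_0\le S. \tag{4}$$

### B.4 The proximity test

Regard $T$ as a vector in $(\mathbb F^b)^N$. The *weight* of such a vector is its number of nonzero positions. A matrix is *binding* if its kernel contains no nonzero vector of weight at most $8\Delta$.

The trainer draws a uniform matrix $A\in\mathbb F^{9b\Delta\times bN}$, once for all stages. Consider a linear system $Bu=c$ with at most $10b\Delta$ rows, which include the rows of $A$. An *explanation* is a vector $e$ with $B(T+e)=c$. The *distance* of the system is the least weight of an explanation, or $\infty$ if there is none.

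**Lemma 6.** *With probability at least $1-\eta$ over $A$, the matrix $A$ is binding and the following holds whenever (4) does. Every such system has a test of cost $\tilde O(\sqrt N)$ that some prover always passes if the distance is $0$. If the distance is at least $\Delta$, every prover passes with probability at most $\eta$.*

*Proof.* **The test.** A *fold* turns a system on $\nu$ positions into one on $\nu/2$ positions. The verifier announces a uniformly random pairing of the positions, which splits $T=(T^0,T^1)$ and $B=(B^0,B^1)$. The prover sends $c^+$ and $c^-$, claimed to be $B^0T^1$ and $B^1T^0$. The verifier then announces a uniform nonzero $\rho\in\mathbb F$. The folded vector and system are
$$T^0+\rho T^1,\qquad B^0+\rho^{-1}B^1,\qquad c+\rho c^++\rho^{-1}c^- .$$

Fold until $16\Delta$ positions remain. Each entry of the final folded vector $T^*$ is a known linear combination of the entries in one block of the original table. Each block has $N/(16\Delta)$ positions.

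The prover now sends a solution $u^*$ of the folded system and score claims $a_\beta$ for the blocks, with total between $S_0$ and $\Lambda N$. The verifier runs the sum test and then picks a uniform block $\beta$. The prover must give answers for all positions in it. Their scores must total at least $a_\beta$, and their linear combination must equal $u^*_\beta$.

If the distance is $0$, truthful replies always pass. Suppose from now on that the distance is at least $\Delta$.

**All folds of $A$ are binding.** For fixed verifier coins, each fold of $A$ is a uniform matrix. It fails to be binding with probability at most
$$N^{8\Delta}\,|\mathbb F|^{8b\Delta-9b\Delta}\le N^8/|\mathbb F|\le\eta/(16N).$$
Take a union bound over $A$ and its folds, and apply Markov's inequality. For all but an $\eta$ fraction of matrices $A$, they are all binding with probability at least $15/16$ over the coins. Fix such an $A$. Whenever a fold of $A$ is binding, so is the corresponding fold of $B$.

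**One fold nearly preserves distance.** Consider a fold of a binding system on $\nu$ positions. Let $\mu$ be the smaller of its distance and $\Delta$. There is at most one explanation $e$ of weight at most $2\Delta$, and it is determined before the pairing is drawn. Let $X$ be the number of pairs contained in its support, with $X=0$ if there is no such $e$. Then
$$\mathbb E X\le\binom{2\Delta}2\Big/(\nu-1)\le2\Delta^2/\nu .$$

Fix the pairing and $c^\pm$. Call $\rho$ *bad* if the folded distance is less than $\mu-X$. We claim that at most $\nu$ values of $\rho$ are bad.

Suppose there are more. For each bad $\rho$, take a folded explanation $e_\rho$ of weight less than $\mu-X$. The vector $\hat e_\rho=(e_\rho,\rho^{-1}e_\rho)$ has weight less than $2\Delta$ and satisfies
$$B\hat e_\rho=(c-BT)+\rho\,(c^+-B^0T^1)+\rho^{-1}(c^--B^1T^0).$$
Take three bad values and invert the resulting scaled Vandermonde system. This gives vectors $f,f^+,f^-$, supported on a common set of at most $6\Delta$ positions, which $B$ maps to the three bracketed terms. In particular, $f$ is an explanation. Since $B$ is binding,
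$$\hat e_\rho=f+\rho f^++\rho^{-1}f^-\qquad\text{for every bad }\rho .$$

In each pair that meets the support of $f$, choose a scalar coordinate where $f$ is nonzero. At that coordinate, the right side vanishes for at most two values of $\rho$. There are only $\nu/2$ pairs, so some bad $\rho$ avoids all these values. For that $\rho$, the vector $e_\rho$ is nonzero on every pair that $f$ meets.

Thus $f$ meets fewer than $\mu-X$ pairs. Its weight is then below $2\Delta$, so $f=e$. But $e$ meets $\mathrm{weight}(e)-X\ge\mu-X$ pairs. This contradiction proves the claim.

**The final check.** The folds have $\nu=N,N/2,\dots,32\Delta$. Set $X=0$ in any fold whose system is not binding. The values of $X$ have total expectation at most $\Delta/8$, so their total reaches $\Delta/2$ with probability at most $1/4$. A bad $\rho$ occurs in a binding fold with probability at most $2N/(|\mathbb F|-1)\le1/16$. Binding fails with probability at most $1/16$. So with probability at least $1/2$, the final distance is at least $\Delta/2$. In that case, $u^*$ differs from $T^*$ on at least $\Delta/2$ blocks.

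If the excess is at least $\Delta/8$, the sum test rejects with probability at least $1-\eta$. Otherwise (4) gives
$$\sum_\beta(c_\beta-a_\beta)_+=S-\sum_\beta a_\beta+\text{excess}<\Delta/4 .$$
Scores are integers, so at least $\Delta/4$ of the $16\Delta$ blocks have both $u^*_\beta\ne T^*_\beta$ and $a_\beta\ge c_\beta$. On such a block, only the best answers can reach the required score. Their combination is $T^*_\beta$, so the verifier rejects.

The test therefore rejects with probability at least $1/128$. Repeat it $O(\log(1/\eta))$ times in sequence. ∎

### B.5 An exact checksum, and the proof of Theorem 4

**A nearly correct checksum:** Request the game in which the prover sends $c$ and must pass the proximity test for $Au=c$. Sending $AT$ always succeeds. Barring a failure event, the trainer obtains
$$c=A(T+e)\qquad\text{with }\mathrm{weight}(e)<\Delta .$$

**Correction:** In the *correction game* with target $j$, the prover sends a set $J$ of positions with $j\le|J|<\Delta$. For each $p\in J$, it also sends an answer $\alpha_p$ to the question at $p$ and a vector $\gamma_p\in\mathbb F^b$. The verifier checks each $\alpha_p$. It also checks that $\gamma_p$ either is not an answer to that question or scores less than $\alpha_p$. Let $e'$ equal $\gamma_p-\alpha_p$ at each $p\in J$ and $0$ elsewhere. The verifier runs the proximity test on the system
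$$Au=c-Ae',\qquad u_p=\alpha_p\quad(p\in J).$$

If $\mathrm{weight}(e)\ge j$, the prover can always pass. It takes $J$ to be the support of $e$, with $\alpha_p=T_p$ and $\gamma_p=T_p+e_p$, where $T_p$ denotes the entry of $T$ at position $p$. The check on $\gamma_p$ holds because best answers are unique.

Conversely, suppose the checks hold and the system has an explanation $f$ of weight below $\Delta$. Then $A(f-e+e')=0$, and binding gives $f=e-e'$. The equations on $J$ now give $\gamma_p=T_p+e_p$. Since $\gamma_p$ is not the best answer, $e_p\ne0$ for every $p\in J$.

After an accepted correction game, the trainer learns $T_p$ for each $p\in J$ directly, as in B.1, at total cost $\tilde O(\Delta)$. It then knows $e_p=\gamma_p-T_p$ and removes these errors from $c$. The weight of $e$ drops by at least $j$.

Request the correction game for $j=\Delta/2,\Delta/4,\dots,1$. By induction, the weight is below $2j$ before the request with target $j$, and below $j$ after it. At the end, $c=AT$.

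**Constructing $\Pi_t$:** Given a shallow statement about $T_1,\dots,T_t$, run the GKR protocol to obtain a linear equation. Its left side is the sum of a linear form in $T_t$ and a linear form in the earlier tables. The prover states the values of both forms, and the verifier checks that they add up correctly.

Append the claim about $T_t$ to $Au=c$ and run the proximity test. If that claim is false, every explanation is a nonzero vector in the kernel of $A$, so the distance exceeds $8\Delta$. Include the claim about the earlier tables in the one call to $\Pi_{t-1}$ that checks the questions.

Completeness is perfect. Relative to $\Pi_{t-1}$, the soundness error grows by at most $2\eta$ and the cost by $\tilde O(\sqrt N)$. This establishes the invariant.

**Finishing:** After stage $R$, request the game in which the prover names a verifier and proves with $\Pi_R$ that it is the first empirical minimizer. Output that verifier.

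Each stage uses $\tilde O(1)$ games of cost $\tilde O(\sqrt N)$ and $\tilde O(\sqrt N)$ games of cost $\tilde O(1)$. The total cost is $\tilde O(\sqrt s)$.

The failure events are a bad matrix $A$, a failed request that could have been passed with certainty, and a violation of one of the soundness bounds above. Given no earlier failure, each has probability $O(R\eta)$. Their number is $\tilde O(\sqrt N)$ and depends only polylogarithmically on $1/\eta$. So some $\eta$ with $\log(1/\eta)=\tilde O(1)$ makes their total probability at most $0.01$. Adding the failure probabilities for the sample, the levels and Lemma 4 gives at most $0.04$. ∎

## Appendix C: Proofs of the Propositions

*Proof of Proposition 1.* Given a formula $\varphi(k,u)$, let messages be pairs $(k,u)$. The positive instance maps $(k,u)$ to $(1,k)$. The negative instance maps $(k,u)$ to $(1,k)$ if $\varphi(k,u)$ is false, and to the all-zero view otherwise.

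A verifier $v$ with zero error exists if and only if some view occurs in the positive instance and not in the negative one. This holds exactly when $\exists k\,\forall u\,\varphi(k,u)$, and an equality test then has zero error.

Run the assumed algorithm for its polynomial time bound, and check its output with two NP queries. This decides a $\Sigma_2^p$-complete problem in $\mathrm{BPP}^{\mathrm{NP}}$. The collapse follows by relativizing the standard fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}\subseteq\mathrm{BPP}$. ∎

*Proof of Proposition 2.* Take $n$ examples as in B.1. For each $j\in\{0,\dots,n\}$, play the following game seven times. The first prover names $v\in\mathcal V$ and a message for each positive example. The second replies with a message for each negative example. The first prover earns $1$ if $v$ errs on at most $j$ of these $n$ views. Otherwise the second earns $1$.

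Let $j$ be the least number of empirical errors over $\mathcal V$. The first prover has a strategy that always wins, so it earns at least $3/4$. The second therefore earns at most $1/4$, and its best response earns at most $1/2$.

By giving an accepted message wherever one exists, the second prover wins whenever the named $v$ has more than $j$ empirical errors. So each play with this $j$ names an empirical minimizer with probability at least $1/2$. One of the seven plays does so with probability at least $0.99$.

Finally, compute the empirical errors of the $7(n+1)$ named verifiers. To do so, request an accepted message for each verifier and each example, with $\eta=1/(700n(n+1))$. Output the best one. The cost is $\tilde O(1)$, and the failure probability is at most $0.03$. ∎
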